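# A short proof of the optimality conditions for two-phase optimal design in hyperbolic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Vrdoljak's necessary condition of optimality for relaxed optimal design problems governed by the wave equation. The setting is the original one: two isotropic phases, time-independent designs, Dirichlet boundary conditions, and a cost integrand with subcritical growth in the state. The admissible composites are parametrised by the local fraction and by a matrix ranging over a fixed compact set. This provides explicit admissible variations and, for proper mixtures, a single formula for the derivative with respect to the local fraction. The cost is differentiated using solutions of finite energy only. The proof is the same in every space dimension, and it covers a volume constraint and finitely many state equations.

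**AMS subject classifications:** 35B27, 35L05, 49K20

**Key words:** optimal design, wave equation, homogenisation, necessary condition of optimality

## 1. Introduction

In the homogenisation approach to optimal design, a distribution of two materials is replaced by a local fraction $\theta$ and an effective matrix $A$, which belongs to a set $\mathcal K(\theta)$ depending on $\theta$ [13, 1]. This relaxation was carried over to the wave equation in [2]. Vrdoljak [16, Theorems 1 and 2] obtained the corresponding necessary condition of optimality and based a numerical method on it.

His derivation deals with two difficulties. The first is that the linearised state equation has a right-hand side with values in $H^{-1}$. It is solved in a weaker class, and has to be regularised before it can be combined with the adjoint equation. The second is that $\mathcal K(\theta)$ moves with $\theta$. Following the elliptic theory, $A$ is varied along maximisers of a linear function over $\mathcal K(\theta)$, so one has to know how the maximum and the maximisers depend on $\theta$. Explicit expressions are obtained case by case, in two dimensions in [1, Lemma 3.2.17] and in three dimensions in [15].

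Our main simplification concerns the second difficulty. We write $\mathcal K(\theta)=\Phi(\theta,\mathcal S)$, with a rational map $\Phi$ and a compact set $\mathcal S$ independent of $\theta$. To vary a design, we then change $\theta$ and keep the second argument fixed. No maximiser has to be computed or followed, and no pointwise selection theorem or trace inequality of von Neumann is needed. The first difficulty is avoided by one identity between solutions of finite energy, so the linearised equation never appears.

The ingredients have a history. Our parameter is a fractional linear function of the $Y$-tensor of the theory of composites [12, Chapter 19], and Milton observed that the range of that tensor does not depend on the volume fraction (see [11, Section 11]). The duality argument of Section 3 was used by Clason, Kunisch and Trautmann [3, Lemma 3.3 and Section 4] for a scalar coefficient and a quadratic cost; see [7] for a general method of differentiating a cost without differentiating the state. The differentiability of the maximum in $\theta$ is known from the elliptic theory [1, Section 3.2]. We prove it here by Danskin's argument [4] and strict convexity. What this note adds is the combination of these ideas into a short and complete proof.

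Let $\Omega\subseteq\mathbf R^d$ be a bounded domain, $T>0$, $\Omega_T=(0,T)\times\Omega$, $V=H^1_0(\Omega)$, $H=L^2(\Omega)$ and $0<\alpha<\beta$. For a measurable symmetric matrix function $A$ on $\Omega$ with $\alpha I\le A\le\beta I$, the state equation is

$$
u''-\operatorname{div}(A\nabla u)=b,\qquad u(0)=u^0,\quad u'(0)=u^1. \tag{1}
$$

We use its standard theory [5, 8]. For $u^0\in V$, $u^1\in H$ and $b\in L^1(0,T;H)$ there is a unique solution in $\mathcal E=C([0,T];V)\cap C^1([0,T];H)$. It satisfies $u''\in L^1(0,T;V')$ and

$$
\max_{t\in[0,T]}\big(\|u(t)\|_V+\|u'(t)\|_H\big)\le C\big(\|u^0\|_V+\|u^1\|_H+\|b\|_{L^1(0,T;H)}\big), \tag{2}
$$

with $C$ independent of $A$. By time reversal, the same holds for data at $t=T$. For $y,v\in\mathcal E$ with $y''\in L^1(0,T;V')$, we also have

$$
\int_0^T\langle y'',v\rangle\,dt=\Big[(y',v)_H\Big]_0^T-\int_0^T(y',v')_H\,dt. \tag{3}
$$

This is the product rule if $v\in C^1([0,T];V)$, and such functions are dense in $\mathcal E$ by mollification in time.

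## 2. Optimal design problem

For $0<\theta<1$, put

$$
\lambda_\theta^+=\theta\alpha+(1-\theta)\beta,\qquad \lambda_\theta^-=\Big(\frac\theta\alpha+\frac{1-\theta}\beta\Big)^{-1}.
$$

By the theorem of Murat–Tartar and Lurie–Cherkaev [13, 14, 9, 10], the set $\mathcal K(\theta)$ of composites containing the phases $\alpha I$ and $\beta I$ in proportions $\theta$ and $1-\theta$ consists of the symmetric matrices $A$ such that

$$
\lambda_\theta^-I\le A\le\lambda_\theta^+I, \tag{4}
$$

$$
\operatorname{tr}(A-\alpha I)^{-1}\le\frac1{\lambda_\theta^--\alpha}+\frac{d-1}{\lambda_\theta^+-\alpha},\qquad
\operatorname{tr}(\beta I-A)^{-1}\le\frac1{\beta-\lambda_\theta^-}+\frac{d-1}{\beta-\lambda_\theta^+}. \tag{5}
$$

For the pure phases, $\mathcal K(0)=\{\beta I\}$ and $\mathcal K(1)=\{\alpha I\}$.

The function $X\mapsto\operatorname{tr}X^{-1}$ is strictly convex on positive definite matrices, since its second derivative in a symmetric direction $Z$ is $2|X^{-1/2}ZX^{-1}|^2$. Hence $\mathcal K(\theta)$ is convex. Moreover, the midpoint of two distinct elements of $\mathcal K(\theta)$ satisfies both inequalities (5) strictly.

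An *admissible design* is a measurable pair $(\theta,A)$ with $0\le\theta\le1$ and $A\in\mathcal K(\theta)$ a.e. on $\Omega$. The data $b,u^0,u^1$ being fixed, the relaxed problem of [16] is to minimise

$$
J(\theta,A)=\int_{\Omega_T}\big[\theta(x)g_1(t,x,u)+(1-\theta(x))g_2(t,x,u)\big]\,dx\,dt \tag{6}
$$

over admissible designs, where $u$ solves (1). As in [16], the functions $g_i(t,x,\lambda)$ are measurable in $(t,x)$, continuously differentiable in $\lambda$, and satisfy

$$
|g_i|\le\varphi(t,x)+\psi(t)|\lambda|^q,\qquad |\partial_\lambda g_i|\le\tilde\varphi(t,x)+\tilde\psi(t)|\lambda|^r. \tag{7}
$$

Here $\varphi\in L^1(\Omega_T)$, $\tilde\varphi\in L^1(0,T;H)$ and $\psi,\tilde\psi\in L^1(0,T)$. The exponents satisfy $1\le q<q^*$ and $1\le r<q^*/2$, where $q^*=2d/(d-2)$ for $d>2$ and $q^*=\infty$ otherwise.

We now remove $\theta$ from the constraints (4) and (5). Let $\mathcal S$ be the set of symmetric matrices $S$ with

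$$
I\le S\le\frac\beta\alpha I,\qquad \operatorname{tr}S\le\frac\beta\alpha+d-1,\qquad \operatorname{tr}S^{-1}\le\frac\alpha\beta+d-1.
$$

It is compact and contains $\operatorname{diag}(\beta/\alpha,1,\dots,1)$. Define

$$
\Phi(\theta,S)=\big(\theta\alpha S+(1-\theta)\beta I\big)\big(\theta S+(1-\theta)I\big)^{-1}.
$$

This map is smooth on a neighbourhood of $[0,1]\times\mathcal S$.

**Lemma 1.** *For every $\theta\in[0,1]$ we have $\mathcal K(\theta)=\Phi(\theta,\mathcal S)$. If $0<\theta<1$ and $A=\Phi(\theta,S)$, then*

$$
S=\frac{1-\theta}\theta(\beta I-A)(A-\alpha I)^{-1},\qquad
\partial_\theta\Phi(\theta,S)=-\frac{(A-\alpha I)(\beta I-A)}{(\beta-\alpha)\,\theta(1-\theta)}. \tag{8}
$$

**Proof.** The cases $\theta=0$ and $\theta=1$ are immediate. Otherwise, $A$ has the same eigenvectors as $S$, and corresponding eigenvalues $\lambda$ and $s$ are related by

$$
\frac{\beta-\alpha}{\lambda-\alpha}=1+\frac\theta{1-\theta}\,s,\qquad
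\frac{\beta-\alpha}{\beta-\lambda}=1+\frac{1-\theta}\theta\,\frac1s.
$$

The map $s\mapsto\lambda$ is a decreasing bijection of $[1,\beta/\alpha]$ onto $[\lambda_\theta^-,\lambda_\theta^+]$. Substituting the two relations on both sides of (5) gives exactly the two trace conditions defining $\mathcal S$. Finally, (8) follows from

$$
\frac{\beta-\lambda}{\lambda-\alpha}=\frac{\theta s}{1-\theta}
$$

and from its logarithmic derivative in $\theta$ at fixed $s$. $\square$

## 3. The Gâteaux derivative

Fix an admissible design $(\theta^*,A^*)$ with state $u^*$. For $h\in L^1(0,T;H)$, let $p_h\in\mathcal E$ solve

$$
p_h''-\operatorname{div}(A^*\nabla p_h)=h,\qquad p_h(T)=p_h'(T)=0. \tag{9}
$$

Write $G(\theta,\lambda)=\theta g_1(\lambda)+(1-\theta)g_2(\lambda)$, omitting the arguments $t$ and $x$. By (7) and the Sobolev inequality, $h^*=\partial_\lambda G(\theta^*,u^*)$ belongs to $L^1(0,T;H)$. The adjoint state is $p^*=p_{h^*}$. We shall need two integrable functions on $\Omega$:

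$$
M^*=\operatorname{Sym}\int_0^T\nabla u^*\otimes\nabla p^*\,dt,\qquad
L=\int_0^T\big[g_1(u^*)-g_2(u^*)\big]\,dt.
$$

For symmetric matrices we write $A\cdot M=\operatorname{tr}(AM)$.

**Lemma 2.** *Let $(\theta_\varepsilon,A_\varepsilon)$ be admissible designs such that $(\theta_\varepsilon-\theta^*)/\varepsilon\to\delta\theta$ and $(A_\varepsilon-A^*)/\varepsilon\to\delta A$ in $L^\infty(\Omega)$ as $\varepsilon\downarrow0$. Then*

$$
\lim_{\varepsilon\downarrow0}\frac{J(\theta_\varepsilon,A_\varepsilon)-J(\theta^*,A^*)}\varepsilon=\int_\Omega\big(L\,\delta\theta-\delta A\cdot M^*\big)\,dx. \tag{10}
$$

**Proof.** Let $u_\varepsilon$ be the state for $A_\varepsilon$. The difference $z_\varepsilon=u_\varepsilon-u^*\in\mathcal E$ has zero initial data and satisfies

$$
z_\varepsilon''-\operatorname{div}(A^*\nabla z_\varepsilon)=\operatorname{div}\big((A_\varepsilon-A^*)\nabla u_\varepsilon\big).
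$$

Test this equation with $p_h$, and (9) with $z_\varepsilon$. By (3), both left-hand sides become $\int_{\Omega_T}(A^*\nabla z_\varepsilon\cdot\nabla p_h-z_\varepsilon'p_h')$. Therefore

$$
\int_{\Omega_T}hz_\varepsilon=-\int_{\Omega_T}(A_\varepsilon-A^*)\nabla u_\varepsilon\cdot\nabla p_h
\qquad\text{for all }h\in L^1(0,T;H). \tag{11}
$$

By (2), the right-hand side is at most $C\varepsilon\|h\|_{L^1(0,T;H)}$ in absolute value. Hence

$$
\max_t\|z_\varepsilon(t)\|_H\le C\varepsilon. \tag{12}
$$

Also $z_\varepsilon$ is bounded in $C([0,T];V)$, by (2). It follows that $\nabla u_\varepsilon\rightharpoonup\nabla u^*$ in $L^2(\Omega_T)$. Since $2\le2r<q^*$, the Sobolev and Hölder inequalities also give $z_\varepsilon\to0$ in $C([0,T];L^{2r}(\Omega))$.

The increment of the cost is

$$
J(\theta_\varepsilon,A_\varepsilon)-J(\theta^*,A^*)=\int_\Omega L(\theta_\varepsilon-\theta^*)+\int_{\Omega_T}h_\varepsilon z_\varepsilon,
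\qquad
h_\varepsilon=\int_0^1\partial_\lambda G(\theta_\varepsilon,u^*+\sigma z_\varepsilon)\,d\sigma.
$$

By (7) and the continuity theorem for superposition operators [6], for a.e. $t$ the map $v\mapsto\partial_\lambda g_i(t,\cdot,v)$ is continuous from $L^{2r}(\Omega)$ to $H$. At $v=u^*(t)+\sigma z_\varepsilon(t)$, its value has norm at most $\|\tilde\varphi(t)\|_H+C\tilde\psi(t)$. Dominated convergence in $(\sigma,t)$ gives $h_\varepsilon\to h^*$ in $L^1(0,T;H)$.

Using (12), and then (11) with $h=h^*$, we obtain

$$
\frac1\varepsilon\int_{\Omega_T}h_\varepsilon z_\varepsilon
=-\int_{\Omega_T}\frac{A_\varepsilon-A^*}\varepsilon\nabla u_\varepsilon\cdot\nabla p^*+o(1)
\longrightarrow-\int_\Omega\delta A\cdot M^*.
$$

This proves (10). $\square$

## 4. Necessary condition of optimality

For $\theta\in[0,1]$ and a symmetric matrix $M$, set

$$
f(\theta,M)=\max_{A\in\mathcal K(\theta)}A\cdot M=\max_{S\in\mathcal S}\Phi(\theta,S)\cdot M.
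$$

The second expression shows that $f$ is continuous. Derivatives at $\theta=0$ and $\theta=1$ are understood as one-sided.

**Lemma 3.** *The function $f(\cdot,M)$ is differentiable on $[0,1]$, and*

$$
\partial_\theta f(\theta,M)=\partial_\theta\Phi(\theta,S)\cdot M \tag{13}
$$

*for some maximiser $S\in\mathcal S$ of $\Phi(\theta,\cdot)\cdot M$. If $0<\theta<1$, this holds for every maximiser.*

**Proof.** Put $F(\theta,S)=\Phi(\theta,S)\cdot M$, and let $\Sigma$ be the compact set of maximisers at $\theta$. If $S\in\Sigma$ and $S_\tau$ is any maximiser at $\tau$, then

$$
F(\tau,S)-F(\theta,S)\le f(\tau,M)-f(\theta,M)\le F(\tau,S_\tau)-F(\theta,S_\tau).
$$

As $\tau\to\theta$, all accumulation points of $S_\tau$ lie in $\Sigma$. Dividing by $\tau-\theta$ and using the mean value theorem, we find that the right derivative of $f$ is $\max_\Sigma\partial_\theta F$ and the left derivative is $\min_\Sigma\partial_\theta F$. This settles the endpoints.

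For $0<\theta<1$, it remains by (8) to show that $(A-\alpha I)(\beta I-A)\cdot M$ has the same value at all maximisers $A\in\mathcal K(\theta)$. Suppose that there are two distinct maximisers. Their midpoint is a maximiser at which both inequalities (5) are strict. It is therefore a local, and hence a global, maximiser of $A\cdot M$ on the convex set defined by (4) alone. So every maximiser over $\mathcal K(\theta)$ is a maximiser over this larger set.

Let $(e_j)$ be an orthonormal eigenbasis of $M$, with eigenvalues $\mu_j$. Maximising $A\cdot M=\sum_j\mu_jAe_j\cdot e_j$ under (4) forces $Ae_j\cdot e_j=\lambda_\theta^\pm$ whenever $\pm\mu_j>0$. By (4), this means $Ae_j=\lambda_\theta^\pm e_j$. Thus all maximisers agree on the range of $M$, which they leave invariant, and the claim follows. $\square$

**Theorem 1** (Vrdoljak [16, Theorem 1]). *Assume (7), and let $(\theta^*,A^*)$ minimise (6) over the admissible designs. Then*

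$$
A^*\cdot M^*=f(\theta^*,M^*)\qquad\text{a.e. on }\Omega. \tag{14}
$$

*Moreover, with $Q=L-\partial_\theta f(\theta^*,M^*)$, almost everywhere on $\Omega$ we have*

$$
\theta^*=0\ \text{ if }Q>0,\qquad \theta^*=1\ \text{ if }Q<0,\qquad 0\le\theta^*\le1\ \text{ if }Q=0. \tag{15}
$$

**Proof.** By minimality, the limit (10) is nonnegative for every family as in Lemma 2. Fix a dense sequence $(S_k)$ in $\mathcal S$.

*Variation of $A$.* For a given $k$, put $D=\Phi(\theta^*,S_k)-A^*$ and $E=\{D\cdot M^*>0\}$. By convexity of $\mathcal K(\theta^*)$, the designs $(\theta^*,A^*+\varepsilon\chi_ED)$ are admissible for $0<\varepsilon\le1$. Lemma 2 gives $\int_ED\cdot M^*\le0$, so $E$ is a null set. Hence almost everywhere $\Phi(\theta^*,S_k)\cdot M^*\le A^*\cdot M^*$ for all $k$, which is (14).

*Variation of $\theta$.* The function $\partial_\theta f(\theta^*,M^*)$ is measurable, as a limit of difference quotients, and by (13) it is bounded by $C|M^*|$. Thus $Q\in L^1(\Omega)$. For any $\eta>0$ there is a measurable $S:\Omega\to\mathcal S$ such that, almost everywhere,

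$$
\Phi(\theta^*,S)=A^*,\qquad
\big|\partial_\theta\Phi(\theta^*,S)\cdot M^*-\partial_\theta f(\theta^*,M^*)\big|<\eta. \tag{16}
$$

Indeed, where $0<\theta^*<1$, define $S$ by (8). It is a maximiser by (14), so the difference in (16) vanishes by Lemma 3. Where $\theta^*\in\{0,1\}$, the equality in (16) holds for every $S$. There we take the first $S_k$ satisfying the inequality, which exists by Lemma 3 and density.

For a measurable $\theta:\Omega\to[0,1]$ and $0<\varepsilon\le1$, put

$$
\theta_\varepsilon=\theta^*+\varepsilon(\theta-\theta^*),\qquad A_\varepsilon=\Phi(\theta_\varepsilon,S).
$$

These designs are admissible by Lemma 1. As $\Phi$ is smooth and $[0,1]\times\mathcal S$ is compact, Lemma 2 applies with $\delta\theta=\theta-\theta^*$ and $\delta A=(\theta-\theta^*)\,\partial_\theta\Phi(\theta^*,S)$. Together with (16), it gives $\int_\Omega Q(\theta-\theta^*)\ge-\eta|\Omega|$. Since $\eta$ is arbitrary,

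$$
\int_\Omega Q\,(\theta-\theta^*)\,dx\ge0. \tag{17}
$$

Take $\theta=\chi_{\{Q<0\}}$. The integrand is then nonpositive, so it vanishes almost everywhere. This is (15). $\square$

**Remark 1.** Suppose that the minimum is taken under the constraint $\int_\Omega\theta=c$, with $0<c<|\Omega|$. Then (14) still holds, and (15) holds with $Q+l$ in place of $Q$ for some $l\in\mathbf R$, as in [16, Remark 1].

Indeed, the proof above gives (14), and it gives (17) for all $\theta$ with $\int_\Omega\theta=c$. We finish by the usual bathtub argument. Choose $l$ such that

$$
|\{Q+l<0\}|\le c\le|\{Q+l\le0\}|.
$$

Let $\theta=1$ where $Q+l<0$ and $\theta=0$ where $Q+l>0$. On the remaining set, let $\theta$ be a constant in $[0,1]$ for which $\int_\Omega\theta=c$. Then $(Q+l)(\theta-\theta^*)$ is nonpositive and has a nonnegative integral, so it vanishes almost everywhere.

**Remark 2.** By (8) and (13), for $0<\theta<1$ and any maximiser $A$ in the definition of $f(\theta,M)$,

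$$
\partial_\theta f(\theta,M)=-\frac{(A-\alpha I)(\beta I-A)\cdot M}{(\beta-\alpha)\,\theta(1-\theta)}.
$$

This holds in every dimension and for all signs of the eigenvalues of $M$. An explicit maximiser, as computed in [1, 15], is still useful for the numerical method, but it plays no part in the proof.

## 5. Multiple state equations

Let $u=(u_1,\dots,u_N)$, where each $u_j$ solves (1) with the same coefficient $A$ and with its own data $b_j,u_j^0,u_j^1$. Let $g_1$ and $g_2$ depend on $\lambda\in\mathbf R^N$ and satisfy the assumptions of Section 2, with $\partial_\lambda$ denoting the gradient. Define $p_j^*$ by (9) with $h=\partial_{\lambda_j}G(\theta^*,u^*)$, and put

$$
M^*=\operatorname{Sym}\int_0^T\sum_{j=1}^N\nabla u_j^*\otimes\nabla p_j^*\,dt.
$$

**Theorem 2** (Vrdoljak [16, Theorem 2]). *Under these assumptions, every minimiser $(\theta^*,A^*)$ of (6) over the admissible designs satisfies (14) and (15), with this $M^*$.*

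**Proof.** In the proof of Lemma 2, the identity (11) and the estimate (12) hold for each component. The function $h_\varepsilon$ is now vector valued, and it converges to $h^*$ in $L^1(0,T;H^N)$ by the same argument. The term $h_\varepsilon z_\varepsilon$ becomes a sum over the components, so (10) holds with the new $M^*$. The proof of Theorem 1 uses the state equation only through (10) and the integrability of $L$ and $M^*$, and therefore applies unchanged. So does Remark 1. $\square$
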